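# KERNEL DENSITY ESTIMATORS FOR CENSORED DATA: RATES HOLDING SIMULTANEOUSLY FOR ALL CENSORING DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Censor one sequence of i.i.d. lifetimes, with distribution function $F$ and bounded density $f$, at the times $G^{-1}(U_i)$, where the $U_i$ are uniform and $G$ runs over all distribution functions. Let $\Delta_n(G)$ be the largest stochastic error of the Kaplan–Meier kernel density estimator, with kernel $K$ and bandwidth $a_n\to0$, over the adaptive half line on which $k_n$ subjects remain at risk. Giné and Guillou bounded $\Delta_n(G)$ a.s. by a rate that does not involve $G$. We give a necessary and sufficient condition for the exceptional null set to be free of $G$ as well. The condition fails whenever $k_na_n$ grows like a power of $n$. In that case, for $k_n=o(n)$,
$$\sup_G\Delta_n(G)\sim\|K\|_2\,\|f(1-F)\|_\infty^{1/2}\,\frac{\psi(k_na_n)}{\sqrt{k_na_n}}\quad\text{a.s.},$$
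where $\psi(s)\asymp(\log s)^{3/4}$ is the normalized discrepancy of lower layers in the square. Exact laws are also obtained for the product limit estimator itself. These laws give the worst-case error under staggered entry when the entry times may depend on the lifetimes in any way.

*Subject classifications.* Primary: 62G07, 62N01, 60F15; Secondary: 60D05.

*Key words and phrases:* Censored data, product limit estimator, adaptive intervals, uniformity in the censoring distribution, staggered entry, lower layers, up-right matching.

## 1. Introduction

Consider i.i.d. lifetimes $X_i$, $i\in\mathbf N$, with continuous distribution function (cdf) $F$ and survival function $S=1-F$, and an independent sequence $U_i$ of i.i.d. uniform variables on $(0,1)$. The quantile transformation places all the random censorship models for these lifetimes on one probability space: for any cdf $G$, set
$$Y_i^G=G^{-1}(U_i),\qquad Z_i^G=X_i\wedge Y_i^G,\qquad\delta_i^G=I_{X_i\le Y_i^G}.$$
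Write $\hat F_n^G$ for the Kaplan–Meier (1958) estimator computed from the first $n$ pairs $(Z_i^G,\delta_i^G)$. Given integers $1\le k_n\le n$, put $\varepsilon_n=k_n/n$ and let $\tau_n^G$ be the $k_n$-th largest of $Z_1^G,\dots,Z_n^G$. For a kernel $K$ vanishing off $[-1,1]$ and bandwidths $a_n\to0$, define
$$f_n^G(t)=\frac1{a_n}\int K\Big(\frac{t-x}{a_n}\Big)d\hat F_n^G(x),\qquad \bar f_n(t)=\frac1{a_n}\int K\Big(\frac{t-x}{a_n}\Big)dF(x),$$
$$\Delta_n(G)=\sup_{t\le\tau_n^G-a_n}|f_n^G(t)-\bar f_n(t)|.\tag{1.1}$$
Suppose that $F$ has a bounded derivative $f$ and that $K$ is a smooth probability density. Under mild conditions on $a_n$ and $\varepsilon_n$, Giné and Guillou (2001) proved that, for each differentiable $G$,
$$\Delta_n(G)=O(\rho_n)\quad\text{a.s.},\qquad\rho_n:=\sqrt{\frac{\log\frac1{a_n\wedge\varepsilon_n}}{k_na_n}}.\tag{1.2}$$

Because the interval adapts to the data, the rate $\rho_n$ is the same for every $G$. This suggests a question that does not seem to have been raised: *does (1.2) hold for all $G$ at once?*

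The question has a concrete meaning. As $G$ varies, $(Y_1^G,\dots,Y_n^G)$ runs through all the vectors that are ordered like $(U_1,\dots,U_n)$. This is the situation of a study with staggered entry and a common closing date, where earlier entrants are followed longer. Thus $\sup_G\Delta_n(G)$ is the worst error when the order of entry is unrelated to the lifetimes, but the entry dates and the closing date may depend on them arbitrarily.

We show that the answer is yes if and only if $(\log k_na_n)^{3/2}=O\big(\log\frac1{a_n\wedge\varepsilon_n}\big)$. When this condition fails, almost every sample sequence violates (1.2) for some differentiable $G$ (Corollary 3.5). It fails in particular when $k_na_n$ grows like a power of $n$. In that case, if $\varepsilon_n\to\varepsilon\in[0,1)$, Theorem 3.4 gives
$$\lim_{n\to\infty}\frac{\sqrt{k_na_n}}{\psi(k_na_n)}\,\sup_G\Delta_n(G)=\|K\|_2\,\big\|f\,(S-\varepsilon)_+\big\|_\infty^{1/2}\quad\text{a.s.}\tag{1.3}$$
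Here $\psi$ is a universal function, defined in (2.1), of exact order $(\log s)^{3/4}$. Theorem 3.6 is the corresponding law for $\hat F_n^G-F$. Theorem 3.7 shows that, for $\hat F_n^G$, arbitrarily small perturbations of a fixed censoring distribution already produce the factor $\psi$, with a weighted Hellinger affinity as the constant.

Most earlier work fixes $G$. On fixed intervals, exact laws for $f_n^G$ are due to Diehl and Stute (1988) and Deheuvels and Einmahl (2000). Rates for $\hat F_n^G$ on adaptive intervals are due to Stute (1994), Csörgő (1996) and Giné and Guillou (1999). The inequality of Bitouzé, Laurent and Massart (1999) has constants free of $G$, but it also concerns one $G$ at a time. The closest results are those on staggered entry that hold uniformly in calendar time, that is, over a one-parameter family of censoring patterns. See Bilias, Gu and Ying (1997), and Chen and Ying (1999), who show that the unmodified product limit estimator need not be uniformly consistent even over such a family. Our question is analogous to that of uniformity in the bandwidth, treated by Einmahl and Mason (2005), where uniformity costs nothing in the rate.

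The difference here is that the relevant class of sets is not Vapnik–Červonenkis. The uncensored subjects are those whose points $(X_i,1-U_i)$ fall in a lower layer of the plane. The order of the discrepancy of lower layers was found by Shor (1986), Leighton and Shor (1989) and Rhee and Talagrand (1988), and the exponent $3/4$ is theirs. To obtain exact constants we prove that $\psi$ varies slowly, cover the graph of $1-G$ by a chain of rectangles, and optimize over the chain. The last two steps are modelled on the treatment of increasing subsequences by Deuschel and Zeitouni (1995).

## 2. Lower layers and other tools

A *lower layer* in a product of two intervals is a subset $L$ that contains, with each of its points $(x,v)$, all points $(x',v')$ of the product with $x'\le x$ and $v'\le v$. A *rectangle* is a product of two intervals of any kind, possibly unbounded or reduced to points. The letter $C$ denotes constants that may change from line to line, with subscripts showing what they depend on.

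Let $\Pi_s$ be a Poisson process of intensity $s$ on the unit square and let $|L|$ denote area. Set
$$D(s)=E\sup_L\big(\Pi_s(L)-s|L|\big),\qquad\psi(s)=D(s)/\sqrt s,\tag{2.1}$$
the supremum being over lower layers. Writing $\Pi_{s+h}$ as a sum of independent copies of $\Pi_s$ and $\Pi_h$ gives $D(s)\le D(s+h)\le D(s)+h$. We use the known estimate
$$C^{-1}(\log s)^{3/4}\le\psi(s)\le C(\log s)^{3/4},\qquad s\ge2.\tag{2.2}$$
Shor (1986), Leighton and Shor (1989) and Rhee and Talagrand (1988) give it in the following form. For two independent uniform samples of size $j$, the number of points left out by a largest up-right matching is of exact order $\sqrt j(\log j)^{3/4}$, with probability tending to one. By Hall's theorem, the number left out of either sample is the largest excess of one sample over the other on a lower layer. The passage to (2.2) is by the bounded differences inequality, symmetrization and Poissonization, which cost a factor $2$ and terms $O(\sqrt j)$.

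**Lemma 2.1.** *The function $\psi$ is slowly varying. Moreover, for every $M<\infty$,*
$$\sup_{0\le s\le Mm}\big|D(s)-\sqrt s\,\psi(m)\big|=o(D(m))\quad\text{as }m\to\infty.\tag{2.3}$$

**Proof.** Let $\mathcal L_q$ consist of the lower layers made of $q$ columns of width $1/q$ and heights $1\ge h_1\ge\dots\ge h_q\ge0$. Every lower layer is contained in a member of $\mathcal L_q$ whose area is larger by at most $1/q$. So restricting the supremum in (2.1) to $\mathcal L_q$ changes $D(s)$ by at most $s/q$. On $\mathcal L_q$,
$$\Pi_s(L)-s|L|=\sum_{j=1}^q\big(N_j(sh_j/q)-sh_j/q\big)$$
with independent standard Poisson processes $N_j$. By the approximation of Komlós, Major and Tusnády (1976), there are independent Brownian motions $W_j$ with $E\sup_{u\le s}|N_j(u)-u-W_j(u)|\le C\log s$ for $s\ge2$. Brownian scaling then gives
$$|\psi(s)-\Gamma_q|\le\frac{\sqrt s}q+\frac{Cq\log s}{\sqrt s},\qquad\Gamma_q:=q^{-1/2}E\sup_{h}\sum_{j=1}^qW_j(h_j).$$
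Fix $c>0$ and apply this at $s$ and at $cs$ with the same $q=\lceil\sqrt{s/\log s}\,\rceil$. We get $\psi(cs)-\psi(s)=O(\sqrt{\log s})$, which is $o(\psi(s))$ by (2.2).

It follows that the monotone functions $c\mapsto D(cm)/D(m)$ converge pointwise to $\sqrt c$. The limit is continuous, so they converge uniformly on $[0,M]$, which is (2.3). □

Put $V_i=1-U_i$ and $\ell=\log n$. On the strip $\mathbf R\times(0,1)$, let $\mu_n$ be $n$ times the law of $(X_1,V_1)$, and let
$$\nu_n(A)=\#\{i\le n:(X_i,V_i)\in A\}-\mu_n(A).$$

**Proposition 2.2.** *There are a universal constant $C$ and events $\Omega_n$, $n\ge8$, with $\Pr(\Omega_n^c)\le Cn^{-2}$, on which $X_1,\dots,X_n$ are distinct and the following holds. For every rectangle $Q$, with $s=\mu_n(Q)$, and for both signs,*
$$|\nu_n(Q)|\le C(\sqrt{s\ell}+\ell),\tag{2.4}$$
$$\Big|\sup_L\big(\pm\nu_n(L\cap Q)\big)-D(s)\Big|\le C(\sqrt{s\ell}+\ell).\tag{2.5}$$

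**Proof.** Since $F^{-1}$ is strictly increasing, the lower layers of the open unit square are exactly the preimages of those of the strip under $(w,v)\mapsto(F^{-1}(w),v)$, and rectangles pull back to rectangles. We may therefore take $F$ uniform.

Fix $Q$ with $s>0$. For i.i.d. uniform points $\xi_i$ in the square, let
$$\Phi_j=\sup_L\Big(\sum_{i\le j}I_L(\xi_i)-s|L|\Big).$$
After an affine change of each coordinate, $\sup_L\nu_n(L\cap Q)$ has the law of $\Phi_N$, where $N$ is binomial with mean $s$ and independent of the $\xi_i$. Likewise $D(s)=E\Phi_{N'}$ with $N'$ Poisson of mean $s$. As $|\Phi_j-\Phi_{j'}|\le|j-j'|$, we have, for $j=\lceil s\rceil$,
$$|\Phi_N-D(s)|\le|N-j|+|\Phi_j-E\Phi_j|+\sqrt s+1.$$
Bernstein's inequality controls the first term. McDiarmid's (1989) inequality controls the second, because moving one point changes $\Phi_j$ by at most $1$. Hence (2.4), and (2.5) with the plus sign, fail for this $Q$ with probability at most $Cn^{-6}$. The same holds for the minus sign, since $-\nu_n(L\cap Q)=\nu_n(Q\setminus L)-\nu_n(Q)$ and a half turn of $Q$ maps the sets $Q\setminus L$ onto its lower layers.

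A union bound gives both inequalities for the at most $n^4$ closed nondegenerate rectangles with corners in $n^{-1}\mathbf Z^2$. Any $Q$ lies in such a rectangle $Q'$ with $Q'\setminus Q$ covered by four grid rectangles of $\mu_n$-measure at most $1$. By (2.4), these contain $O(\ell)$ sample points. Since $D$ is Lipschitz, both inequalities pass from $Q'$ to $Q$. □

By Borel–Cantelli, a.s. $\Omega_n$ occurs for all large $n$. **From now on we work on $\Omega_n$, with $n$ large.** The remaining arguments are deterministic, and all $O$ and $o$ terms have nonrandom bounds that do not depend on $G$.

Put $\beta(m)=(\log m)^{3/4}+\sqrt\ell$. From (2.2) and (2.5), for every lower layer $L$,
$$|\nu_n(L\cap Q)|\le Cy^{2/3}\sqrt m\,\beta(m)\quad\text{if }\mu_n(Q)\le ym,\ y\ge1,\ m\ge\ell.\tag{2.6}$$

Given $G$, let $p(x)=1-G(x-)$ and $L_G=\{(x,v):x\le G^{-1}(1-v)\}$. This is a lower layer, and its section at $x$ is an interval with end points $0$ and $p(x)$. Let $N_G$ be the counting measure of the uncensored observations among the first $n$. Since $\delta_i^G=1$ exactly when $(X_i,V_i)\in L_G$,
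$$\nu_G(A):=N_G(A)-n\int_Ap\,dF=\nu_n\big(L_G\cap(A\times(0,1))\big).$$
The number at risk, $R(x)=\#\{i\le n:Z_i^G\ge x\}$, counts the sample points in a rectangle of measure $r(x):=nS(x)p(x)$. Thus
$$|R(x)-r(x)|\le C\big(\sqrt{r(x)\ell}+\ell\big).\tag{2.7}$$
In this notation $1-\hat F_n^G(t)=\prod_{x\le t}\big(1-N_G(\{x\})/R(x)\big)$, and $t\le\tau_n^G$ means $R(t)\ge k_n$.

We write $\mathrm{TV}_J(w)$ for the total variation of a function $w$ on an interval $J$. For $x_0\in J$,
$$\Big|\int_Jw\,d\nu_G-w(x_0)\nu_G(J)\Big|\le\mathrm{TV}_J(w)\sup_{J'\subset J}|\nu_G(J')|,\tag{2.8}$$
where $J'$ runs over intervals. To see this, take the Jordan decomposition of $w-w(x_0)$ into monotone functions vanishing at $x_0$, and integrate over their level sets.

The next lemma is a crude form of the expansion of Breslow and Crowley (1974). Its point is that it holds for all $G$ together.

**Lemma 2.3.** *Let $k=k_n$ satisfy $k/\ell\to\infty$. Uniformly in $G$ and in $t\le\tau_n^G$,*
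$$r(t)\ge(1-o(1))k\ge k/2,\qquad\Big|\frac{R(t)}{r(t)}-1\Big|\le C\sqrt{\frac\ell{r(t)}},\tag{2.9}$$
$$A_G(t):=\int_{(-\infty,t]}\frac{d\nu_G}r=O\Big(\frac{\beta(k)}{\sqrt k}\Big),\qquad\frac{\hat F_n^G(t)-F(t)}{S(t)}=A_G(t)+O\Big(\sqrt{\frac\ell k}\Big).\tag{2.10}$$

**Proof.** Statement (2.9) follows from (2.7) and $R(t)\ge k$.

Split $(-\infty,t]$ into the intervals $J_j=\{x\le t:2^{j-1}k\le r(x)<2^jk\}$, $j\ge0$. Both $S$ and $p$ are nonincreasing, so
$$nF(J_j)\sup_{J_j}p\le\sup_{J_j}r\le2^jk.$$
The part of $L_G$ above $J_j$ therefore lies in a rectangle of measure at most $2^jk$. By (2.4), $N_G(J_j)\le C2^jk$. By (2.6) and (2.8), $J_j$ contributes at most $C2^{-j/3}\beta(k)/\sqrt k$ to $|A_G(t)|$. Summing over $j$ proves the first half of (2.10).

Let $\hat\Lambda(t)=\int_{(-\infty,t]}dN_G/R$. Since $-\log S(t)=\int_{-\infty}^tnp\,dF/r$, (2.9) gives
$$|\hat\Lambda(t)+\log S(t)-A_G(t)|\le\int_{(-\infty,t]}\Big|\frac1R-\frac1r\Big|dN_G\le C\sum_{j\ge0}\frac{\sqrt\ell\;2^jk}{(2^jk)^{3/2}}\le C\sqrt{\frac\ell k}.$$
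The function $R$ takes different values at different uncensored observations. Hence
$$0\le-\log(1-\hat F_n^G(t))-\hat\Lambda(t)\le\sum_{i\ge k}i^{-2}\le2/k.$$
So $(1-\hat F_n^G(t))/S(t)=\exp\big(-A_G(t)+O(\sqrt{\ell/k})\big)$. Expanding the exponential completes the proof, because $\beta(k)^2/k=O(\sqrt{\ell/k})$. □

## 3. The size of $f_n^G-\bar f_n$ and of $\hat F_n^G-F$, uniformly in $G$

Throughout this section $0<a_n\le1$, $m_n=k_na_n$, and
$$\varepsilon_n\to\varepsilon\in[0,1),\qquad m_n/\log n\to\infty.\tag{3.1}$$
We take $a_n\to0$ for densities and $a_n=1$ for distribution functions, and we often write $a,k,m$ without the index. The exact laws also require
$$(\log m_n)^{3/2}/\log n\to\infty.\tag{3.2}$$
By (2.2), this condition implies $\sqrt\ell=o(\psi(m))$ and $\beta(m)=O(\psi(m))$. Note the identity
$$\log n=\log m_n+\log\frac1{a_n}+\log\frac1{\varepsilon_n}.\tag{3.3}$$
It shows that, when $a_n\to0$, the second condition in (3.1) says exactly that $\rho_n\to0$. No monotonicity or regularity of the sequences is needed. Each estimate below concerns a single $n$, so hypotheses and conclusions may be restricted to a subsequence.

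Both estimators will be reduced to the linear functional
$$B_G(\phi)=\int\frac{\phi}{np}\,d\nu_G.$$
For $M\ge1$, call $\phi$ *$M$-admissible on the interval $J$* if it vanishes off $J$ and
$$F(J)\le Ma,\qquad\sup|\phi|+\mathrm{TV}_J(\phi)\le M.$$
In the next three statements, the error terms depend only on $M$ and on the sequences $a_n$ and $k_n$.

**Lemma 3.1.** *If $\phi$ is $M$-admissible on $J$, $b\ge1/2$, and $np\ge bk$ on $J$, then*
$$|B_G(\phi)|\le C_M\,b^{-1/3}\beta(m)\sqrt{a/k}.$$

**Proof.** Let $J_j=\{x\in J:2^jbk\le np(x)<2^{j+1}bk\}$, $j\ge0$. The part of $L_G$ above $J_j$ lies in a rectangle of measure at most $2^{j+1}bMm$. On $J_j$, the supremum norm and the variation of $\phi/(np)$ are at most $2M/(2^jbk)$. By (2.6) and (2.8), $J_j$ contributes at most $C_M(2^jb)^{-1/3}\beta(m)\sqrt m/k$. Sum over $j$, noting that $\sqrt m/k=\sqrt{a/k}$. □

Let $J$ be a bounded nondegenerate interval and let $u\le v$. A *descent from $v$ to $u$ on $J$* is a nonincreasing $C^\infty$ function on $J$ that equals $v$ near the left end and $u$ near the right end. We first evaluate $B_G$ on an interval where its integrand is nearly constant.

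**Lemma 3.2.** *Assume (3.2). Let $\phi$ be $M$-admissible on $J$, and let $\varepsilon_n/2\le u\le v\le1\wedge M\varepsilon_n$. Suppose that, for some $\eta\le1$,*
$$\mathrm{TV}_J(\phi)\le\eta,\qquad\varepsilon_n(1/u-1/v)\le\eta.$$
*Put*
$$s=nF(J)(v-u),\qquad h^2=\frac1n\Big(\frac1u-\frac1v\Big)\int\phi^2dF.$$

*a) If $u\le p\le v$ on $J$, then*
$$|B_G(\phi)|\le\psi(m)\big(h+C_M\eta\sqrt s/k+o(\sqrt{a/k})\big).$$

*b) If $J$ is bounded and nondegenerate, there is a descent from $v$ to $u$ on $J$ such that, whenever $p$ agrees with it on $J$,*
$$B_G(\phi)\ge\psi(m)\big(h-C_M\eta\sqrt s/k-o(\sqrt{a/k})\big).$$

**Proof.** Let $u\le p\le v$ on $J$. For every interval $J'\subset J$,
$$\nu_G(J')=\nu_n\big(J'\times(0,u)\big)+\nu_n\big(L_G\cap(J'\times[u,v])\big).\tag{3.4}$$
Both rectangles have measure at most $M^2m$, and the second has measure at most $s$. By (3.2), the right sides of (2.4) and (2.5) are $o(D(m))$ for such rectangles. So (2.3) gives
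$$|\nu_G(J')|\le\sqrt s\,\psi(m)+o(D(m)).\tag{3.5}$$

Fix $x_0\in J$. Let $\bar\phi$ be the square root of $\int\phi^2dF/F(J)$ that has the sign of $\phi(x_0)$; if $F(J)=0$, let $\bar\phi=\phi(x_0)$. Then $|\bar\phi-\phi(x_0)|\le\eta$. Put
$$w=\frac\phi{np},\qquad\bar w=\frac{\bar\phi}{n\sqrt{uv}}.$$
The hypotheses imply that $\mathrm{TV}_J(w)$ and $|w(x_0)-\bar w|$ are at most $(M+2)\eta/k$. Also $|\bar w|\le2M/k$ and $|\bar w|\sqrt s=h$. By (2.8) and (3.5),
$$|B_G(\phi)-\bar w\,\nu_G(J)|\le C_M\eta k^{-1}\big(\sqrt s\,\psi(m)+o(D(m))\big).\tag{3.6}$$
Since $D(m)/k=\psi(m)\sqrt{a/k}$, part a) follows from (3.5) and (3.6).

For b), we may assume $u<v$. Let $Q$ be the interior of $J\times[u,v]$, and suppose first that $\bar w\ge0$. By (2.5) and (2.3), some lower layer $L$ satisfies
$$\nu_n(L\cap Q)\ge\sqrt s\,\psi(m)-o(D(m)).$$
Replace $L$ by the union of the closed lower left quadrants at the sample points of $L\cap Q$. This does not decrease $\nu_n(L\cap Q)$, and it leaves a finite staircase at positive distance from the other sample points of $Q$. Push the staircase slightly up and to the right, raise it to the level $v$ very near the left end of $J$, and mollify it. The result is a descent from $v$ to $u$ whose graph avoids the sample points of $Q$ and has the same ones below it. As $F$ is continuous, the change in $\mu_n$-measure can be made smaller than $1$.

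The sides of $Q$ contain $O(\ell)$ sample points, by (2.4). So, for this descent, (3.4) gives $\nu_G(J)\ge\sqrt s\,\psi(m)-o(D(m))$, and (3.6) proves b). If $\bar w<0$, use (2.5) with the minus sign and apply the same construction to $Q\setminus L$, with upper right quadrants. □

**Proposition 3.3.** *Assume (3.2). Let $\phi$ be $M$-admissible on $J$, let $\varepsilon_n/2\le\gamma\le\gamma'\le1$, and put*
$$\Sigma^2=\frac1n\Big(\frac1\gamma-\frac1{\gamma'}\Big)\int\phi^2dF.$$

*a) If $\gamma\le p\le\gamma'$ on $J$, then $|B_G(\phi)|\le\psi(m)\big(\Sigma+o(\sqrt{a/k})\big)$.*

*b) If $J$ is bounded and nondegenerate and $\gamma'\le M\varepsilon_n$, there is a descent from $\gamma'$ to $\gamma$ on $J$ such that $B_G(\phi)\ge\psi(m)\big(\Sigma-o(\sqrt{a/k})\big)$ whenever $p$ agrees with it on $J$.*

**Proof.** a) Fix $b\ge M$ and $0<\eta\le1$. By Lemma 3.1, the part of $J$ where $np>bk$ contributes at most $C_Mb^{-1/3}\psi(m)\sqrt{a/k}$.

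On the rest of $J$, the variations of $\phi$ and of $\varepsilon_n/p$ add up to at most $M+2$. Slicing their cumulative variation at the multiples of $\eta$ cuts this part into at most $C_M/\eta$ intervals $J_i$, some possibly points, on each of which both variations are at most $\eta$. Apply Lemma 3.2 a) to $\phi I_{J_i}$, with $b$ in place of $M$, $u_i=\inf_{J_i}p$ and $v_i=\sup_{J_i}p$. Since $p$ is monotone, the intervals $(u_i,v_i)$ are disjoint, and they lie in $[\gamma,\gamma'\wedge b\varepsilon_n]$. The Cauchy–Schwarz inequality gives
$$\sum_ih_i\le\Sigma,\qquad\sum_i\sqrt{s_i}\le\sqrt{Mbm}.\tag{3.7}$$
Consequently,
$$|B_G(\phi)|\le\psi(m)\Big(\Sigma+\big(C_Mb^{-1/3}+C_b\,\eta+o(1)\big)\sqrt{a/k}\Big).$$
Let $n\to\infty$, then $\eta\to0$, and then $b\to\infty$.

b) If $\int\phi^2dF=0$, any descent will do, by a). Otherwise define a continuous nonincreasing function $\pi$ by
$$\frac1{\pi(x)}=\frac1{\gamma'}+\Big(\frac1\gamma-\frac1{\gamma'}\Big)\frac{\int_{-\infty}^x\phi^2dF}{\int\phi^2dF}.\tag{3.8}$$
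Cut $J$ and define $u_i,v_i$ as in a), with $\pi$ in place of $p$ and $b=M$. On each nondegenerate $J_i$, take the descent from $v_i$ to $u_i$ given by Lemma 3.2 b). These descents are constant near the cut points, where they agree with the value of $\pi$ at the cut. So they join into one descent from $\gamma'$ to $\gamma$. The one-point pieces are negligible by Lemma 3.2 a).

By (3.8), $1/u_i-1/v_i$ is proportional to $\int_{J_i}\phi^2dF$. The first inequality in (3.7) is therefore an equality, and
$$B_G(\phi)\ge\psi(m)\big(\Sigma-(C_M\eta+o(1))\sqrt{a/k}\big).$$
Letting $\eta$ tend to zero slowly enough with $n$ proves b). □

We can now prove (1.3).

**Theorem 3.4.** *Let $F$ have a bounded density $f$, and let $K$ be of bounded variation and vanish off $[-1,1]$. Assume (3.1) and $a_n\to0$. Then*
$$\sup_G\Delta_n(G)=O\left(\sqrt{\frac{\log\frac1{a_n\wedge\varepsilon_n}+(\log k_na_n)^{3/2}}{k_na_n}}\right)\quad a.s.,\tag{3.9}$$
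*where the supremum is over all cdf's. If (3.2) also holds, then*
$$\lim_{n\to\infty}\frac{\sqrt{k_na_n}}{\psi(k_na_n)}\sup_G\Delta_n(G)=\|K\|_2\,\big\|f\,(S-\varepsilon)_+\big\|_\infty^{1/2}\quad a.s.,\tag{3.10}$$
*where $\|\cdot\|_\infty$ is the essential supremum. The limit is unchanged if only $C^\infty$ cdf's $G$ are allowed.*

**Proof.** Let $t\le\tau_n^G-a$, $J=[t-a,t+a]$ and $\phi_t(x)=K((t-x)/a)$. Both $\phi_t$ and $I_J$ are $M$-admissible on $J$, for some $M$ depending on $f$ and $K$. By (2.9), $np\ge k/2$ on $J$.

*Reduction to $B_G$.* By Lemma 2.3, on $J$,
$$d\hat F_n^G(x)=\frac{1-\hat F_n^G(x-)}{R(x)}\,dN_G(x)=\Big(1+O\Big(\frac{\beta(k)}{\sqrt k}\Big)\Big)\frac{dN_G(x)}{np(x)}.$$
By Lemma 3.1 and (3.1), $\int_JdN_G/(np)=F(J)+B_G(I_J)=O(a)$. Since $a\to0$,
$$\frac{\beta(k)}{\sqrt k}\le\sqrt a\;\frac{\beta(m)+(\log\frac1a)^{3/4}}{\sqrt m}=o\Big(\frac{\beta(m)}{\sqrt m}\Big).$$
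Hence, uniformly in $G$ and $t\le\tau_n^G-a$,
$$f_n^G(t)-\bar f_n(t)=a^{-1}B_G(\phi_t)+o\big(\beta(m)/\sqrt m\big).\tag{3.11}$$
Lemma 3.1 now gives $\sup_G\Delta_n(G)=O(\beta(m)/\sqrt m)$, which is (3.9) by (3.3). For the rest of the proof assume (3.2), so that the remainder in (3.11) is $o(\psi(m)/\sqrt m)$.

*Upper bound in (3.10).* Apply Proposition 3.3 a) with $\gamma=p(t+a)$ and $\gamma'=1$. By (2.9), $\varepsilon_n/\gamma\le S(t+a)+o(1)$. As $S(t+a)\le S(t-ay)$ for $|y|\le1$,
$$\frac ka\Sigma^2=\Big(\frac{\varepsilon_n}\gamma-\varepsilon_n\Big)\int K^2(y)f(t-ay)\,dy\le\|K\|_2^2\,\|f(S-\varepsilon)_+\|_\infty+o(1).$$
Together with (3.11), this bounds the upper limit in (3.10).

*Lower bound in (3.10).* Fix a Lebesgue point $t$ of $f$ and numbers $\varepsilon<y'<y<S(t)$. Take any $\gamma\sim\varepsilon_n/y$ and $\gamma'\sim\varepsilon_n/y'$. After enlarging $M$, Proposition 3.3 b) applies to $\phi_t$ for large $n$. Let $G$ be any cdf such that $p$ agrees on $J$ with the resulting descent; it can be taken $C^\infty$. Then $r(t+a)/k\to S(t)/y>1$, so $t\le\tau_n^G-a$ by (2.7). Therefore (3.11) yields
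$$\frac{\sqrt m}{\psi(m)}\,\Delta_n(G)\ge\|K\|_2\sqrt{f(t)(y-y')}-o(1).\tag{3.12}$$
Let $y\uparrow S(t)$ and $y'\downarrow\varepsilon$, and take the supremum over $t$. □

For fixed $G$, the usual asymptotic variance of $f_n^G(t)$ is $\|K\|_2^2f(t)S(t)/(a\,r(t))$. So when $\varepsilon=0$, (3.10) says that the worst censoring moves the estimator by $\psi(k_na_n)$ times the largest standard deviation that the adaptive interval permits.

The cdf in (3.12) changes with $n$. One cdf can serve for infinitely many $n$, and this settles the question about null sets.

**Corollary 3.5.** *Under the hypotheses for (3.9), and with $\|K\|_2>0$, the following are equivalent:*

*i) $(\log k_na_n)^{3/2}=O\big(\log\frac1{a_n\wedge\varepsilon_n}\big)$;*

*ii) $\sup_G\Delta_n(G)=O(\rho_n)$ a.s.;*

*iii) outside a single null set, $\Delta_n(G)=O(\rho_n)$ for every differentiable $G$.*

*If i) fails, then a.s. there is a differentiable $G$ with $\limsup_n\Delta_n(G)/\rho_n=\infty$.*

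**Proof.** By (3.9), i) implies ii), and ii) clearly implies iii). It remains to prove the last assertion.

If i) fails, then by (2.2) and (3.3) there is an infinite set $\mathcal N$ of integers along which (3.2) holds and $\psi(m)/(\sqrt m\,\rho_n)\to\infty$. Fix $\theta\in(\varepsilon,1)$. The Lebesgue points $t$ of $f$ with $f(t)>0$ and $S(t)>\theta$ form an uncountable set that is bounded above. This set contains a strictly increasing sequence $t_j\uparrow t_\infty<\infty$.

Choose numbers $\varepsilon<y_0<y_1<\cdots$ increasing to $\theta$ so fast that
$$\varepsilon/y_{j-1}-\varepsilon/\theta\le(t_\infty-t_{j+1})^2,\qquad j\ge1.$$
Put $e_n=\varepsilon$ if $\varepsilon>0$, and $e_n=\varepsilon_n$ if $\varepsilon=0$. For integers $n_1<n_2<\cdots$ in $\mathcal N$, set
$$\gamma_j'=e_{n_j}/y_{j-1},\qquad\gamma_j=e_{n_j}/y_j,\qquad J_j=[t_j-a_{n_j},t_j+a_{n_j}].$$
Choose the $n_j$ successively so large that $\Omega_{n_j}$ occurs and the following hold:

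- the intervals $J_j$ are disjoint;
- $\gamma_1'\le1$, $\gamma_{j+1}'\le\gamma_j$, and $\gamma_j'-\varepsilon/\theta\le(t_\infty-t_{j+1})^2$;
- there is a descent from $\gamma_j'$ to $\gamma_j$ on $J_j$ such that $\Delta_{n_j}(G)\ge j\rho_{n_j}$ whenever $p$ agrees with it on $J_j$.

The last requirement can be met by (3.12), applied with $t=t_j$, $y=y_j$ and $y'=y_{j-1}$.

Let $p$ equal these descents on the $J_j$, and let $p=\varepsilon/\theta$ on $[t_\infty,t_\infty+1]$. Fill the remaining gaps smoothly and monotonically, with limits $1$ at $-\infty$ and $0$ at $+\infty$. Then $G=1-p$ is $C^\infty$ off $t_\infty$. For $t_j\le x\le t_{j+1}$ we have $0\le p(x)-p(t_\infty)\le(t_\infty-x)^2$, so $G$ is also differentiable at $t_\infty$. By construction, $\Delta_{n_j}(G)\ge j\rho_{n_j}$ for all $j$. □

For the product limit estimator itself we take $a_n=1$, so that $m_n=k_n$.

**Theorem 3.6.** *Let $F$ be continuous, $k_n/n\to\varepsilon\in[0,1)$ and $(\log k_n)^{3/2}/\log n\to\infty$. Then*
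$$\lim_{n\to\infty}\frac{\sqrt{k_n}}{\psi(k_n)}\sup_G\sup_{t\le\tau_n^G}|\hat F_n^G(t)-F(t)|=\max_{\varepsilon\le y\le1}\sqrt{y(1-y)(y-\varepsilon)}\quad a.s.$$
*For $\varepsilon=0$ the limit is $2/\sqrt{27}$.*

**Proof.** When $S(t)>0$, the function $\chi_t(x)=I_{x\le t}\,S(t)/S(x)$ is $2$-admissible on $(-\infty,t]$, and $\int\chi_t^2dF=S(t)F(t)$. By (2.10), uniformly in $G$ and $t\le\tau_n^G$,
$$\hat F_n^G(t)-F(t)=B_G(\chi_t)+o\big(\psi(k)/\sqrt k\big).\tag{3.13}$$
Apply Proposition 3.3 a) with $\gamma=p(t)$ and $\gamma'=1$. By (2.9), $k\Sigma^2\le S(t)F(t)(S(t)-\varepsilon)+o(1)$, which proves the upper bound.

For the lower bound, fix $x_0<t$ and $\varepsilon<y'<y<S(t)$. On $[x_0,t]$, take the descent from $\varepsilon_n/y'$ to $\varepsilon_n/y$ that Proposition 3.3 b) provides for $\chi_tI_{[x_0,t]}$, and extend it to a continuous survival function $1-G$. Then $r(t)=kS(t)/y$, so $t\le\tau_n^G$ by (2.7). Using part b) on $[x_0,t]$ and part a) on $(-\infty,x_0)$, we get
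$$\frac{\sqrt k}{\psi(k)}B_G(\chi_t)\ge\Big((y-y')\int_{x_0}^t\chi_t^2dF\Big)^{1/2}-\sqrt{F(x_0)}-o(1).$$
Let $x_0\to-\infty$, $y\uparrow S(t)$ and $y'\downarrow\varepsilon$, and maximize over $t$. □

For $\hat F_n^G$, the factor $\psi$ does not require a censoring distribution far from a given one.

**Theorem 3.7.** *Let $F$ and $G_0$ have densities $f$ and $g_0$, and let $F(t)<1$ and $G_0(t)<1$. Put*
$$T_n(\eta)=\frac{\sqrt n}{\psi(n)}\sup_{\|G-G_0\|_\infty\le\eta}|\hat F_n^G(t)-F(t)|.$$
*Then, a.s.,*
$$\lim_{\eta\downarrow0}\liminf_{n\to\infty}T_n(\eta)=\lim_{\eta\downarrow0}\limsup_{n\to\infty}T_n(\eta)=S(t)\int_{-\infty}^t\frac{\sqrt{f(x)g_0(x)}}{S(x)(1-G_0(x))}\,dx.\tag{3.14}$$

**Proof.** Let $p_0=1-G_0$ and $k=\lfloor nS(t)p_0(t)/2\rfloor$. By Lemma 2.1, $\psi(k)\sim\psi(n)$. If $\eta\le p_0(t)/4$, then $r(t)\ge3k/2$ for all the $G$ in question. So $t\le\tau_n^G$, and (3.13) applies.

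On $(-\infty,t]$, consider the finite measures $d\alpha=\chi_t^2f\,dx$ and $d\lambda=d(1/p_0)=g_0p_0^{-2}dx$. For a partition $\mathcal P$ into intervals $J_i=(x_{i-1},x_i]$, with $-\infty=x_0<\dots<x_q=t$, put
$$\mathcal H(\mathcal P)=\sum_i\sqrt{\alpha(J_i)\lambda(J_i)}.$$
The right side of (3.14) is $\mathcal H=\int\sqrt{d\alpha\,d\lambda}$. By Cauchy–Schwarz, $\mathcal H(\mathcal P)\ge\mathcal H$. Moreover $\inf_{\mathcal P}\mathcal H(\mathcal P)=\mathcal H$. Indeed, the first term tends to zero as $x_1\to-\infty$, and on $(x_1,t]$ the cell averages of both densities converge in $L_1$ as the mesh shrinks.

Apply Proposition 3.3 a) on each $J_i$, with $\gamma=p_0(x_i)-\eta$ and $\gamma'=1\wedge(p_0(x_{i-1})+\eta)$. This gives $\lim_{\eta\downarrow0}\limsup_nT_n(\eta)\le\mathcal H(\mathcal P)$ for every $\mathcal P$, which is the upper bound.

For the lower bound, take $\mathcal P$ with $G_0(J_i)\le\eta$ for all $i$. Let $p=p_0$ off $(x_1,t]$. On each $J_i$ with $i\ge2$, let $p$ be the descent from $p_0(x_{i-1})$ to $p_0(x_i)$ that Proposition 3.3 b) provides for $\chi_tI_{J_i}$. Then $\|G-G_0\|_\infty\le\eta$. Using part a) on $J_1$, we obtain
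$$\liminf_nT_n(\eta)\ge\mathcal H(\mathcal P)-2\sqrt{\alpha(J_1)\lambda(J_1)}\ge\mathcal H-2\sqrt{\alpha(J_1)\lambda(J_1)}.$$
Letting $x_1\to-\infty$ completes the proof. □

Theorems 3.4 and 3.6 also hold literally for staggered entry, with the supremum over $G$ replaced by the supremum over all follow-up times $c_1\ge\dots\ge c_n$ for $X_1,\dots,X_n$. To see this, for each $n$ give subject $i$ the $i$-th largest of $U_1,\dots,U_n$. The law of $\nu_n$ is unchanged, and the proofs used only the summability of $\Pr(\Omega_n^c)$.

Two matters are not settled here. First, the norming function $\psi$ is specified only through (2.1), (2.2) and Lemma 2.1; we have not studied whether $\psi(s)/(\log s)^{3/4}$ converges. For sharp asymptotics in related white noise problems, see Otto, Palmieri and Wagner (2025) and Cheng, Otto and Palmieri (2026). Second, when (3.2) fails we give the bound (3.9) but no exact constant. In that range the choice of the window can contribute as much as the choice of $G$ inside it, and the two would have to be optimized together.
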